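\documentclass[11pt,fleqn]{article}

\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Roman{theorem}}
\newtheorem{claim}{Claim}
\renewcommand{\theclaim}{\Alph{claim}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{expl}[lemma]{Example}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\newenvironment{example}{\begin{expl}\rm}{\hfill$\blacklozenge$\end{expl}}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\VV}{\mathbb V^N_+}
\newcommand{\bg}{\bar\gamma}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\textbf{Core Stability of Expected Values for Monotone Games on Sparse Variable Networks}}
\author{Claude}
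\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A fixed network guarantees a non-empty core for all superadditive games only if it has no cycles, and even then the Myerson Value can be blocked. We show that sparse random link formation removes both obstacles when payoffs are evaluated before the network forms. Our stability results cover all monotone, component additive network games on $n$ players. They allow correlated links, provided that the odds of each link, given all other links, are bounded.

If these bounds sum to at most $1/2$ at every player, the Expected Myerson Value is in the core. If every bound is at most $(1-\varepsilon)/n$, it pays each coalition at least a fraction $1-ne^{-\varepsilon^3n/8}$ of its expected worth. This threshold is sharp: for independent links of probability $c/n$ with $c>1$ and $n$ large, there are games in which every allocation leaves some coalition a constant fraction short. For the Expected Position Value the threshold is $1/2$. That value is in the core if all odds are at most $1/(2n)$, and for every $c>1/2$ it can fall a constant fraction short.
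\end{abstract}

\begin{description}
\item[Keywords:] Variable network game; core; average convexity; Expected Myerson Value; Expected Position Value; random graph.
\item[JEL classification:] C71, D85.
\end{description}

\section{Introduction}

The theory of fair allocation in networks begins with \citet{Myerson1977}, in whose \emph{communication situations} a coalition realises only the worth of its connected parts. The Shapley value of the resulting game is the \emph{Myerson Value}. Its main rival is the \emph{Position Value} of \citet{Meessen1988} and \citet{BOT1992}, which first rewards links and then their endpoints. \citet{JW1996} and \citet{Slikker2007} carried these two rules over to \emph{network games}, where wealth may depend on the whole architecture of a component.

Neither rule is designed to keep coalitions from leaving. Whether any rule can do so is a question about the core, and for a fixed network the answer is restrictive. The core is non-empty for every superadditive game if and only if the network has no cycles \citep{LOW1992,Demange2004}. Even on a tree the Myerson Value need not be in the core, as one seller linked to two competing buyers shows.

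Work on networks with cycles has therefore either restricted the game or weakened the core. \citet{NB1991} characterized the networks that preserve convexity. \citet{Slikker2000} studied the preservation of average convexity and of a Shapley value in the core, and \citet{SV2022} treated weighted average convexity. In these results the underlying game is stable to begin with. For general games, \citet{Meir2013} and \citet{BLV2015} bound the subsidy needed for stability in terms of treewidth and related parameters.

Random networks entered the theory with \citet{Calvo1999}, who took links to be independent. \citet{Gomez2008} and \citet{Ghintran2012} admitted arbitrary distributions. \citet{CGGBK} paired such a distribution with a network game to obtain a \emph{variable network game}, and axiomatized the \emph{Expected Myerson Value} and the \emph{Expected Position Value}. Their axioms explain why these values are fair, but not whether coalitions would accept them. A hint that randomness can help comes from a different model: \citet{Bachrach2011} give an example in which random failures of \emph{players} turn an empty core into a non-empty one.

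\paragraph{Our results: Stability from sparse network formation}

We ask which network formation probability distributions make the expected values stable for \emph{every} monotone, component additive network game. This class contains all superadditive communication situations, after zero-normalization. Stability is ex ante, in the spirit of \citet{IS2008}: a coalition compares its expected payoff with the wealth it expects from its own links. Our only hypothesis on the distribution is an upper bound on the odds of each link, given all other links.

Theorem \ref{thm:I} states that the Expected Myerson Value is in the core whenever these bounds sum to at most $1/2$ at every player. No convexity is assumed, the number of players is arbitrary, and every network may have positive probability. The theorem cannot be obtained by averaging over realised networks, since under its hypothesis the realised game can have an empty core with probability close to one.

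Theorem \ref{thm:II} locates the end of this phenomenon. If all odds are at most $(1-\varepsilon)/n$, the Expected Myerson Value meets every core constraint up to a relative error of $ne^{-\varepsilon^3n/8}$. For independent links of probability $c/n$ with $c>1$ and $n$ large, no allocation rule can guarantee a vanishing error. Asymptotically, then, on Erd\H{o}s--R\'enyi networks the Expected Myerson Value has the best threshold that any rule can have, and it is the point at which a giant component appears. Some error term is needed, since exact core membership can fail at $c=0.9$.

Theorem \ref{thm:III} shows that the corresponding threshold for the Expected Position Value is $c=1/2$. The two values have parallel axiomatizations, but the Expected Myerson Value withstands networks that are twice as dense.

The proofs write the advantage of staying in the grand coalition as a signed sum of non-negative surpluses. The decomposition removes a player and then the branches attached to her, which recalls the hierarchical outcomes of \citet{Demange2004}. We then match negative terms with positive terms from \emph{other} realisations of the network.

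\paragraph{Structure of the paper}

Section 2 fixes notation. Section 3 introduces odds bounds and the tools common to all proofs. Section 4 treats the Expected Myerson Value and Section 5 the Expected Position Value. Section 6 lists what remains open.

\section{Preliminaries: Variable network games and the core}

We follow the notation of \citet{CGGBK}. The player set is $N=\{1,\ldots,n\}$ and $\#S$ is the cardinality of $S$. We write $S+i$ and $S-i$ for adding and removing a single element.

\subsection{Cooperative games and stability}

A \emph{cooperative game} is a map $\omega\colon2^N\to\mathbb R$ with $\omega(\varnothing)=0$. For $k\in R\subseteq N$ let $\partial_k\omega(R)=\omega(R)-\omega(R-k)$. The \emph{Shapley value} is
\[
\phi_k(\omega)=\sum_{R\ni k}w_R\,\partial_k\omega(R),\qquad w_R=\frac{(\#R-1)!\,(n-\#R)!}{n!}.
\]

\begin{definition}
A vector $x\in\mathbb R^N$ is \textbf{$\alpha$-stable} in $\omega$ if $\sum_{i\in N}x_i=\omega(N)$ and $\sum_{i\in S}x_i\ge\alpha\,\omega(S)$ for every $S\subseteq N$. The \textbf{core} is the set of $1$-stable vectors.
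\end{definition}

\noindent
We obtain stability from the inequalities
\begin{equation}\label{eq:ac}
\sum_{k\in S}\partial_k\omega(R)\ \ge\ \alpha\sum_{k\in S}\partial_k\omega(S)\qquad\mbox{for all }S\subseteq R\subseteq N.
\end{equation}
A game that satisfies (\ref{eq:ac}) with $\alpha=1$ is \emph{average convex}. For that case the next lemma is due to \citet{Sprumont1990} and \citet{IU1993}.

\begin{lemma}\label{lem:ac}
If a non-negative game $\omega$ satisfies (\ref{eq:ac}) for some $\alpha\le1$, then $\phi(\omega)$ is $\alpha$-stable.
\end{lemma}
\begin{proof}
Fix $S$ and let $\omega^S(R)=\omega(R\cap S)$. Then
\[
\sum_{k\in S}\phi_k(\omega)=\sum_{R\ne\varnothing}w_R\sum_{k\in R\cap S}\partial_k\omega(R)\ge\alpha\sum_{R\ne\varnothing}w_R\sum_{k\in R\cap S}\partial_k\omega(R\cap S)=\alpha\sum_{k\in S}\phi_k(\omega^S).
\]
The last sum equals $\omega(S)$, because $\phi$ is efficient and the players outside $S$ are null in $\omega^S$.
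\end{proof}

\subsection{Network preliminaries}

Let $g_W$ be the set of all links $ij$ between distinct members of $W\subseteq N$. A \emph{network} is a set $g\subseteq g_N$, and $\mathbb G^N$ is the set of all networks. We write $L_i(g)$ for the links of player $i$, $N(g)$ for the players who have a link, and $C(g)$ for the components of $g$. The restriction of $g$ to $W$ is $g|W=g\cap g_W$. We abbreviate
\[
g^{-Z}=g|(N\setminus Z),\qquad g^{-k}=g|(N-k).
\]
A link \emph{leaves} $V$ if exactly one of its endpoints is in $V$.

The \emph{$W$-clusters} of $g$ are the maximal subsets of $W$ that are connected in $g|W$. Singletons are allowed, so the $W$-clusters partition $W$. For $B\subseteq W$ we let $K_W(B,g)$ be the union of the $W$-clusters that meet $B$, and we write $K_W(k,g)$ if $B=\{k\}$.

\subsection{Variable network games and their expected values}

A \emph{network game} is a map $v\colon\mathbb G^N\to\mathbb R$ with $v(\varnothing)=0$. It is \emph{component additive} if $v(g)=\sum_{h\in C(g)}v(h)$ for all $g$, and \emph{monotone} if $v(g)\le v(g')$ whenever $g\subseteq g'$. We denote the class of games with both properties by $\VV$.

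A zero-normalized superadditive game $w$ defines a member of $\VV$ through $v(g)=\sum_{h\in C(g)}w(N(h))$, and then $S\mapsto v(g|S)$ is Myerson's restricted game. Costly links are covered if players may leave available links unused, since $g\mapsto\max_{h\subseteq g}v(h)$ is in $\VV$ for every component additive $v$.

A \emph{variable network game} is a pair $(v,\rho)$, where $\rho$ is a probability distribution on $\mathbb G^N$. The symbol $\E$ denotes expectation over a network $g$ drawn from $\rho$. The \emph{expected game} is
\[
\omega(S)=\omega_{(v,\rho)}(S)=\E\,[\,v(g|S)\,],
\]
and stability in $(v,\rho)$ always means stability in this game.

The \emph{Expected Myerson Value} is $\Psi^m(v,\rho)=\phi(\omega_{(v,\rho)})$; see \citet[Lemma 4.3]{CGGBK}. The \emph{Expected Position Value} is
\begin{equation}\label{eq:pos}
\Psi^p_i(v,\rho)=\E\Bigg[\,\frac12\sum_{\ell\in L_i(g)}\ \sum_{h\subseteq g-\ell}\frac{\#h!\,(\#g-\#h-1)!}{\#g!}\,\big(v(h+\ell)-v(h)\big)\Bigg].
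\end{equation}
Both values are linear in $v$ and distribute exactly $\omega(N)$.

\section{Sparse network formation}

\subsection{Odds bounds}

\begin{definition}
A family $\gamma=(\gamma_\ell)_{\ell\in g_N}$ of non-negative numbers is an \textbf{odds bound} for $\rho$ if
\[
\rho(g+\ell)\le\gamma_\ell\,\rho(g)\qquad\mbox{for every network $g$ and every link $\ell\notin g$.}
\]
A number $\bg$ is a \textbf{uniform odds bound} if this holds with $\gamma_\ell=\bg$ for all $\ell$.
\end{definition}

\noindent
We put $\gamma_{uu}=0$ and $\gamma(u,B)=\sum_{x\in B}\gamma_{ux}$. Iterating the definition gives
\begin{equation}\label{eq:odds}
\rho(g\cup F)\le\rho(g)\prod_{\ell\in F}\gamma_\ell\qquad\mbox{whenever }F\cap g=\varnothing.
\end{equation}
Independent links with probabilities $p_\ell<1$ have the odds bound $p_\ell/(1-p_\ell)$. We write $\rho_{n,c}$ for the Erd\H{o}s--R\'enyi distribution, in which links are independent with probability $c/n$.

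Odds bounds allow substantial correlation. A common bound is preserved by mixtures, which represent common shocks. It is also preserved by conditioning on any family of networks that is closed under link deletion, such as the networks that respect given capacity constraints. Finally, a distribution proportional to $e^{H(g)}$ has the bound $\gamma$ if adding $\ell$ never raises $H$ by more than $\ln\gamma_\ell$.

\paragraph{A motivating example: Bilateral partnerships}

\begin{example}\label{ex:match}
Let $v(g)$ be the largest number of pairwise disjoint links in $g$. Thus each partnership creates one unit of wealth and each player can join at most one. With three players, the core is empty on the triangle. On the line with two links, the Myerson Value gives each end player $1/6$ and is blocked by the other two players.

Now let the three links form independently with probability $p$. A pair has expected worth $p$ and $\omega(N)=1-(1-p)^3$. Both expected values divide this equally, so they are in the core exactly when $p\le(3-\sqrt3)/2$. Next take many disjoint triangles of potential links with $p=1/5$. Each player has $\gamma(i,N)=1/2$, and the expected values are in the core. Yet with probability close to one some triangle forms completely, and then the realised game has an empty core.

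Small link probabilities alone do not give stability. Suppose that with probability $\eta>0$ all three links of a triangle form, and otherwise none does. Then every pair and the grand coalition have worth $\eta$, so the core is empty. This distribution has no odds bound.
\end{example}

\paragraph{Restrictions and thinnings}

For $t\in[0,1]$, the \emph{thinning} $\rho_t$ is obtained by drawing a network from $\rho$ and keeping each of its links independently with probability $t$.

\begin{proposition}\label{prop:closed}
An odds bound for $\rho$ is also an odds bound for (a) the distribution of $g|R$, for every $R\subseteq N$, and (b) every thinning $\rho_t$.
\end{proposition}
\begin{proof}
For (a), only networks $h+\ell\subseteq g_R$ need to be considered. For these, sum $\rho((h+\ell)\cup F)\le\gamma_\ell\,\rho(h\cup F)$ over all $F\subseteq g_N\setminus g_R$. For (b), if $\ell\notin h$, then
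\[
\rho_t(h+\ell)=\sum_{g\supseteq h\colon\ell\notin g}\rho(g+\ell)\,t^{\#h+1}(1-t)^{\#g-\#h}\le t\,\gamma_\ell\,\rho_t(h).
\]
Since $t\le1$, this proves (b).
\end{proof}

\subsection{A branching estimate}

The next lemma adapts the standard comparison of random graph clusters with branching processes \citep[Chapter 5]{JLR2000} to correlated links.

\begin{lemma}\label{lem:branch}
Let $\gamma$ be an odds bound for $\rho$ and let $W\subseteq N$. Suppose that numbers $\lambda_u\in\mathbb R$ and $y_u\ge1$ satisfy
\begin{equation}\label{eq:branch}
\lambda_u+\sum_{x\in W}\gamma_{ux}(y_x-1)\le\ln y_u\qquad\mbox{for all }u\in W.
\end{equation}
Let $A\subseteq\mathbb G^N$ be an event that is unaffected by adding or deleting any link $ux\in g_W$ with $y_x>1$. Then for every $B\subseteq W$,
\[
\E\Bigg[\one_A\exp\Bigg(\sum_{u\in K_W(B,g)}\lambda_u\Bigg)\Bigg]\le\rho(A)\prod_{u\in B}y_u.
\]
\end{lemma}
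\begin{proof}
We use induction on $\#W$. The case $B=\varnothing$ is trivial, so fix $u\in B$. Let $J(g)$ be the set of neighbors of $u$ in $W$.

Let $I\subseteq W-u$ consist of players $x$ with $y_x>1$. Deleting the links $ux$ for $x\in I$ maps $\{g\in A\mid I\subseteq J(g)\}$ injectively into $A$. By (\ref{eq:odds}), this set has probability at most $\rho(A)\prod_{x\in I}\gamma_{ux}$. Since $\prod_{x\in J(g)}y_x=\sum_{I\subseteq J(g)}\prod_{x\in I}(y_x-1)$, it follows that
\begin{equation}\label{eq:onestep}
\E\Bigg[\one_A\prod_{x\in J(g)}y_x\Bigg]\le\rho(A)\prod_{x\in W}\big(1+\gamma_{ux}(y_x-1)\big)\le\rho(A)\,y_u\,e^{-\lambda_u}.
\end{equation}
For $J\subseteq W-u$ put $A_J=\{g\in A\mid J(g)=J\}$. The hypotheses of the lemma hold for $W-u$ and $A_J$, and on $A_J$ we have $K_W(B,g)=K_{W-u}((B-u)\cup J,g)+u$. By induction, and because all $y_x\ge1$, the expectation in the lemma is at most
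\[
e^{\lambda_u}\Bigg(\prod_{x\in B-u}y_x\Bigg)\sum_{J\subseteq W-u}\rho(A_J)\prod_{x\in J}y_x.
\]
Now apply (\ref{eq:onestep}).
\end{proof}

\subsection{Surpluses and configurations}\label{sec:conf}

Fix $v\in\VV$ and a coalition $S\subseteq N$. For a network $g$ and $T\subseteq N$ define
\[
X(g)=v(g)-v(g|S),\qquad D(g,T)=v(g)-v(g|T)-v(g^{-T}).
\]
We call $D(g,T)$ the \emph{surplus} of $T$ in $g$. By component additivity it equals the wealth lost when all links leaving $T$ are cut, so monotonicity gives $D(g,T)\ge0$. If $T$ is an $S$-cluster of $g$, then $v(g|S)=v(g|T)+v(g^{-T}|S)$, and hence
\begin{equation}\label{eq:XD}
X(g)-X(g^{-T})=D(g,T).
\end{equation}

For an $S$-cluster $T$ of $g$, the \emph{configuration} of the pair $(g,T)$ is the triple $(V,h,T)$, where $V=K_N(T,g)$ and $h=g|V$. Given a configuration $(V,h,T)$, the networks that produce it are exactly those in
\[
A(V,h)=\{g\in\mathbb G^N\mid g|V=h\mbox{ and no link of $g$ leaves }V\}.
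\]
This event does not depend on the links within $N\setminus V$.

A function $f(g,T)$ is \emph{local} if it depends only on the configuration of $(g,T)$. The surplus is local, because the term $v(g^{-V})$ cancels from $v(g)-v(g^{-T})$. For every local $f$,
\begin{equation}\label{eq:local}
\E\Bigg[\sum_{T}f(g,T)\Bigg]=\sum_{(V,h,T)}\rho(A(V,h))\,f(h,T).
\end{equation}
Here the left sum is over the $S$-clusters of $g$ and the right sum is over all configurations.

Under a uniform odds bound $\bg$ we use, for a given $V\subseteq N$, the abbreviations
\begin{equation}\label{eq:abbr}
a=\bg\,\#(S\setminus V),\quad \mu=\bg\,\#(S\cap V),\quad \lambda=\bg\,\#(V\setminus S),\quad b=\bg\,\#(N\setminus S).
\end{equation}
They satisfy $a+\mu+b=n\bg$ and $\lambda\le b$, and $b$ does not depend on $V$.

\section{Stability of the Expected Myerson Value}

\paragraph{Exact stability}

Our first theorem allows the odds to differ freely across links.

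\begin{theorem}\label{thm:I}
Let $\rho$ have an odds bound $\gamma$ with $\sum_{j\ne i}\gamma_{ij}\le\frac12$ for every player $i$. Then for every $v\in\VV$ the expected game is average convex, and the Expected Myerson Value $\Psi^m(v,\rho)$ is in its core.
\end{theorem}

\noindent
The proof is in Section 4.1. For independent links, the hypothesis holds whenever every player has expected degree at most $1/3$.

\paragraph{The stability threshold}

Under a uniform odds bound, approximate stability persists up to mean degree one.

\begin{theorem}\label{thm:II}\mbox{}
\begin{itemize}
\item[\rm(a)] Let $0<\varepsilon<1$ and let $\rho$ have the uniform odds bound $(1-\varepsilon)/n$. Then for every $v\in\VV$ the Expected Myerson Value $\Psi^m(v,\rho)$ is $\alpha$-stable with $\alpha=1-n\,e^{-\varepsilon^3n/8}$.
\item[\rm(b)] For every $c>1$ there is an $\alpha<1$ such that, for all large $n$, some game $(v,\rho_{n,c})$ with $v\in\VV$ has no $\alpha$-stable vector.
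\item[\rm(c)] For infinitely many $n$ there is a $v\in\VV$ such that $\Psi^m(v,\rho_{n,0.9})$ is not in the core.
\end{itemize}
\end{theorem}

\noindent
The proof is in Section 4.2. Part (a) applies to $\rho_{n,c}$ for fixed $c<1$ and large $n$, with $\varepsilon=(1-c)/2$. Its error tends to zero even for $\varepsilon=3(\ln n/n)^{1/3}$.

\subsection{Proof of Theorem I}

By Lemma \ref{lem:ac} we must prove (\ref{eq:ac}) with $\alpha=1$. It suffices to take $R=N$. Indeed, the distribution of $g|R$ has the same odds bound by Proposition \ref{prop:closed}(a), and its expected game is $Q\mapsto\omega(Q\cap R)$.

Fix $S$ and use the notation of Section \ref{sec:conf}. For $k\in S$,
\begin{equation}\label{eq:margX}
\partial_k\omega(N)-\partial_k\omega(S)=\E\,[X(g)-X(g^{-k})].
\end{equation}
The two claims below hold for any odds bound.

\subsubsection*{Marginal contributions are signed sums of surpluses}

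Let $T$ be an $S$-cluster of $g$ and let $k\in T$. Let $T_1,\ldots,T_m$ be the $(T-k)$-clusters of $g$, ordered by their smallest members, where $m=0$ if $T=\{k\}$. Each $T_r$ contains a neighbor of $k$. Put
\[
Z_r=\{k\}\cup T_1\cup\cdots\cup T_{r-1}\qquad\mbox{for }r=1,\ldots,m+1.
\]
These sets depend only on $k$, $T$ and $g|T$. Each $Z_r$ is connected in $g|Z_r$, and $T_r$ is an $S$-cluster of $g^{-Z_r}$.

\begin{claim}\label{cl:peel}
$X(g)-X(g^{-k})=D(g,T)-\sum_{r=1}^mD(g^{-Z_r},T_r)$.
\end{claim}

\noindent
By (\ref{eq:XD}) we have $D(g^{-Z_r},T_r)=X(g^{-Z_r})-X(g^{-Z_{r+1}})$. These terms sum to $X(g^{-k})-X(g^{-T})$, while $D(g,T)=X(g)-X(g^{-T})$. This proves Claim \ref{cl:peel}.

\medskip
For a configuration $(V,h,T)$, let $\nu(V,h,T)$ be the sum of $\rho(g)$ over all triples $(g,k,r)$ with $k\in S$ for which $(g^{-Z_r},T_r)$ has that configuration. Then for every local $f$,
\begin{equation}\label{eq:nu}
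\E\Bigg[\sum_{k\in S}\sum_rf(g^{-Z_r},T_r)\Bigg]=\sum_{(V,h,T)}\nu(V,h,T)\,f(h,T).
\end{equation}
Combining Claim \ref{cl:peel} with (\ref{eq:local}), (\ref{eq:margX}) and (\ref{eq:nu}) gives
\[
\sum_{k\in S}\big[\partial_k\omega(N)-\partial_k\omega(S)\big]=\sum_{(V,h,T)}\big[\#T\cdot\rho(A(V,h))-\nu(V,h,T)\big]\,D(h,T).
\]
Surpluses are non-negative. It therefore suffices to show that every configuration is \emph{covered}, meaning that
\begin{equation}\label{eq:covered}
\nu(V,h,T)\le\#T\cdot\rho(A(V,h)).
\end{equation}

\subsubsection*{Every configuration is covered}

\begin{claim}\label{cl:mass}
For every configuration $(V,h,T)$,
\[
\nu(V,h,T)\le\sum_{i\in T}\ \sum_{k\in S\setminus V}\gamma_{ik}\,e^{\gamma(k,V\cap S)}\ \E\Bigg[\one_{A(V,h)}\exp\Bigg(\sum_{u\in K_{S\setminus V}(k,g)}\gamma(u,V\setminus S)\Bigg)\Bigg].
\]
\end{claim}

\noindent
Let $(g,k,r)$ be a triple counted in $\nu(V,h,T)$. The index $r$ is determined by $g$ and $k$, since $T_r=T$. The members of $Z_r$ are outside $T$ and are isolated in $g^{-Z_r}$. Hence $Z_r\subseteq S\setminus V$ and $g|V=h$.

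Let $F$ be the set of links of $g$ that leave $V$, and put $g'=g\setminus F$. Then $g'\in A(V,h)$, and the following statements hold.
\begin{itemize}
\item Every link in $F$ joins $V$ to $Z_r$, because no link of $g^{-Z_r}$ leaves $V$.
\item We have $Z_r\subseteq K_{S\setminus V}(k,g')$, because $Z_r$ contains $k$ and is connected in $g|Z_r=g'|Z_r$.
\item A link in $F$ with one endpoint in $V\cap S$ has $k$ as its other endpoint, because $T_1,\ldots,T_{r-1}$ are $S$-clusters of $g^{-k}$.
\item The set $F$ contains a link $ik$ with $i\in T$.
\end{itemize}
By the first three statements, $F$ is a subset of
\[
\Lambda(k,g')=\{kx\mid x\in V\cap S\}\cup\{ux\mid u\in K_{S\setminus V}(k,g'),\ x\in V\setminus S\}.
\]
The triple $(g,k,r)$ can be recovered from $(k,g',F)$. So (\ref{eq:odds}) and the fourth statement give
\[
\nu(V,h,T)\le\sum_{k\in S\setminus V}\ \sum_{g'\in A(V,h)}\rho(g')\sum_{i\in T}\gamma_{ik}\prod_{\ell\in\Lambda(k,g')}(1+\gamma_\ell).
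\]
Since $1+\gamma_\ell\le e^{\gamma_\ell}$, this proves Claim \ref{cl:mass}.

\medskip
We now use the hypothesis of Theorem \ref{thm:I}. In Claim \ref{cl:mass}, the two exponents sum to at most $\sum_{u\in K_{S\setminus V}(k,g)}\gamma(u,V)$. Apply Lemma \ref{lem:branch} with $W=S\setminus V$, $A=A(V,h)$, $B=\{k\}$, $\lambda_u=\gamma(u,V)$ and $y_u=\sqrt e$. Condition (\ref{eq:branch}) holds because
\[
\gamma(u,V)+(\sqrt e-1)\,\gamma(u,S\setminus V)\le\gamma(u,N)\le\tfrac12.
\]
We obtain $\nu(V,h,T)\le\#T\cdot\frac12\sqrt e\cdot\rho(A(V,h))$. As $\sqrt e<2$, this gives (\ref{eq:covered}) and proves Theorem \ref{thm:I}.

\subsection{Proof of Theorem II}

For part (a) it again suffices to prove (\ref{eq:ac}) for $R=N$ and a fixed $S$. Some configurations may now fail to be covered. We show that they are unlikely whatever the links inside $S$ are, and then discard them.

Let $\bg=(1-\varepsilon)/n$, use the abbreviations (\ref{eq:abbr}), and put
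\[
\delta=\varepsilon/2,\qquad\theta=b+\delta,\qquad\kappa=e^{-\varepsilon^3n/8}.
\]
Then $\delta\le\theta<1$, and $a+\mu+\theta+\delta=1$ for every $V$. Call $V\subseteq N$ \emph{typical} if
\[
\#(V\setminus S)\le\theta\,\#V+\delta^2/\bg .
\]

\subsubsection*{Typical configurations are covered, and the others are rare}

\begin{claim}\label{cl:typ}
Every configuration $(V,h,T)$ with $V$ typical is covered.
\end{claim}

\noindent
Typicality says that $\lambda\le\theta(\mu+\lambda)+\delta^2$. Hence $(1-\theta)\lambda\le\theta(\mu+\delta)=\theta(1-\theta-a)$. Together with $e^\theta\le1/(1-\theta)$, this gives
\[
\lambda+a(e^\theta-1)\le\lambda+\frac{a\theta}{1-\theta}\le\theta.
\]
So Lemma \ref{lem:branch} applies with $W=S\setminus V$, $A=A(V,h)$, $\lambda_u=\lambda$ and $y_u=e^\theta$. By Claim \ref{cl:mass},
\[
\nu(V,h,T)\le\#T\cdot a\,e^{\mu+\theta}\,\rho(A(V,h)).
\]
Since $ae^{\mu+\theta}\le ae^{1-a}\le1$, this proves Claim \ref{cl:typ}.

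\medskip
For a network $f\subseteq g_S$ let $A_f=\{g\mid g|S=f\}$.

\begin{claim}\label{cl:rare}
Let $Z$ and $T$ be disjoint subsets of $S$. The networks $g\in A_f$ for which $K_N(T,g^{-Z})$ is not typical have total probability at most $\kappa\,\rho(A_f)$.
\end{claim}

\noindent
Let $W=N\setminus Z$ and $V=K_N(T,g^{-Z})=K_W(T,g)$. Put $y_u=1$ for $u\in S$ and $y_u=e^\delta$ for $u\notin S$, and let $\lambda_u=\ln y_u-\delta\theta$. Condition (\ref{eq:branch}) holds because $b(e^\delta-1)\le b(\delta+\delta^2)\le\delta\theta$. The event $A_f$ is unaffected by links with an endpoint outside $S$. So Lemma \ref{lem:branch} with $B=T$ gives
\[
\E\Big[\one_{A_f}\exp\Big(\delta\big(\#(V\setminus S)-\theta\,\#V\big)\Big)\Big]\le\rho(A_f).
\]
If $V$ is not typical, the exponential exceeds $e^{\delta^3/\bg}\ge1/\kappa$. Markov's inequality now proves Claim \ref{cl:rare}.

\subsubsection*{Discarding the other configurations costs at most a fraction $n\kappa$}

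For an $S$-cluster $T$ of $g$, let $\tau(g,T)=1$ if $K_N(T,g)$ is typical and $\tau(g,T)=0$ otherwise. Define weights in $[0,1]$ by recursion on $\#T$:
\begin{equation}\label{eq:pi}
\pi_k(g)=\tau(g,T)\prod_{r=1}^m\pi(g^{-Z_r},T_r)\quad\mbox{for }k\in T,\qquad\pi(g,T)=\frac1{\#T}\sum_{k\in T}\pi_k(g).
\end{equation}
If $(g,T)$ has configuration $(V,h,T)$, then $g$ and $h$ give the same sets $T_r$ and $Z_r$, and the pairs $(g^{-Z_r},T_r)$ and $(h^{-Z_r},T_r)$ have the same configuration. By induction, $\pi(g,T)$ is therefore local.

\begin{claim}\label{cl:weighted}
$\sum_{k\in S}\E\big[\pi_k(g)\,\big(X(g)-X(g^{-k})\big)\big]\ge0$.
\end{claim}

\noindent
Multiply Claim \ref{cl:peel} by $\pi_k(g)$, and use $\pi_k(g)\le\pi(g^{-Z_r},T_r)$ in the negative terms. Applying (\ref{eq:local}) and (\ref{eq:nu}) to the local function $\pi D$, we find that the sum is at least
\[
\sum_{(V,h,T)}\big[\#T\cdot\rho(A(V,h))-\nu(V,h,T)\big]\,\pi(h,T)\,D(h,T).
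\]
If $V$ is typical, the bracket is non-negative by Claim \ref{cl:typ}. Otherwise $\pi(h,T)=0$. This proves Claim \ref{cl:weighted}.

\begin{claim}\label{cl:loss}
Let $f\subseteq g_S$ and $Z\subseteq S$, and let $T$ be an $S$-cluster of $f^{-Z}$ that is disjoint from $Z$. Then for every $k\in T$,
\[
\E\big[\one_{A_f}\big(1-\pi_k(g^{-Z})\big)\big]\le\#T\cdot\kappa\,\rho(A_f).
\]
\end{claim}

\noindent
We use induction on $\#T$. The sets $T_r$ and $Z_r$ are the same for all $g\in A_f$. By (\ref{eq:pi}),
\[
1-\pi_k(g^{-Z})\le\big(1-\tau(g^{-Z},T)\big)+\sum_r\big(1-\pi(g^{-(Z\cup Z_r)},T_r)\big).
\]
On $A_f$ the first term contributes at most $\kappa\rho(A_f)$, by Claim \ref{cl:rare}. The $r$-th summand contributes at most $\#T_r\cdot\kappa\rho(A_f)$, by the induction hypothesis averaged over the members of $T_r$. As $1+\sum_r\#T_r=\#T$, this proves Claim \ref{cl:loss}.

\medskip
Now let $k\in S$. Since $v$ is monotone and $\pi_k\le1$,
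\begin{align*}
v(g)-v(g^{-k})&\ge\pi_k(g)\big[v(g)-v(g^{-k})\big]\\
&=\pi_k(g)\big[X(g)-X(g^{-k})\big]+\pi_k(g)\big[v(g|S)-v(g|(S-k))\big].
\end{align*}
The last bracket is non-negative and constant on each $A_f$. By Claim \ref{cl:loss} with $Z=\varnothing$, the last term has expectation at least $(1-n\kappa)\,\partial_k\omega(S)$. Summing over $k\in S$ and using Claim \ref{cl:weighted}, we obtain
\[
\sum_{k\in S}\partial_k\omega(N)\ge(1-n\kappa)\sum_{k\in S}\partial_k\omega(S).
\]
Part (a) now follows from Lemma \ref{lem:ac}.

\subsubsection*{No allocation rule is stable beyond mean degree one}

We use the following theorem of \citet{ER1960}; see also \citet[Chapter 5]{JLR2000}. Let links among $s$ players form independently with probability $p$, where $s\to\infty$ and $sp\to c>1$. Then, with probability tending to one, the largest component has $(\zeta(c)+o(1))s$ players and every other component has $o(s)$ players. Here $\zeta(c)$ is the positive root of $1-\zeta=e^{-c\zeta}$, which is continuous in $c$.

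Given $c>1$, choose $\sigma\in(1/c,1)$ with $\sigma\zeta(\sigma c)>\frac23\zeta(c)$. Let $m=\lceil\frac23\zeta(c)n\rceil$ and
\[
v(g)=\sum_{h\in C(g)}\big\lfloor\#N(h)/m\big\rfloor .
\]
This game is in $\VV$ and is bounded uniformly in $n$. Under $\rho_{n,c}$, the quoted theorem gives $\omega(N)\to1$. It also gives $\omega(S)\ge1-o(1)$ for the coalitions of size $\lfloor\sigma n\rfloor$, which all have the same worth.

In any division of $\omega(N)$, the $\lfloor\sigma n\rfloor$ lowest-paid players together receive at most $\sigma\omega(N)$. So part (b) holds with any $\alpha\in(\sigma,1)$.

\subsubsection*{$\Psi^m$ can be outside the core at mean degree $0.9$}

Let $m$ be large, $s=2m-1$ and $n=2s$. Split $N$ into two sets $S$ and $Q$ of size $s$. Put $p=0.9/n$, $q=1-p$ and $z=q^s$. As $m\to\infty$ we have $mp\to0.225$ and $z\to e^{-0.45}>\frac12$.

Let $\chi(g)=1$ if $g_Q\subseteq g$ and some $S$-cluster of size different from $m$ has a link to $Q$. Otherwise let $\chi(g)=0$. Define
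\[
v(g)=\#(g|S)+\chi(g).
\]
This game is component additive, since $\chi(g)=1$ is a property of the component that contains $Q$. It is also monotone. A new link inside $S$ adds one to the first term and lowers $\chi$ by at most one, and no other new link lowers $\chi$.

For $R\subseteq N$ with $\#(R\cap S)=j$,
\[
\omega(R)=\omega(R\cap S)+\one_{\{Q\subseteq R\}}\,p^{\binom s2}\,(1-H_j).
\]
Here $H_j$ is the probability that, among $j$ given members of $S$, no cluster of size different from $m$ has a link to $Q$. Since $j<2m$, at most one cluster has size $m$. Such a cluster exists with probability $t_j=\binom jmP_m\,q^{m(j-m)}$, where $P_m$ is the probability that $m$ given players are connected by their own links. Therefore
\[
H_j=z^j+U_j,\qquad\mbox{where }U_j=t_j\,z^j\,(z^{-m}-1).
\]
In a uniformly random order of $N$, all of $Q$ precedes the $j$-th member of $S$ with probability $w_j=\binom{s+j-1}s\big/\binom{2s}s$. The random order formula for the Shapley value gives
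\begin{equation}\label{eq:gap}
\sum_{k\in S}\Psi^m_k(v,\rho_{n,0.9})-\omega(S)=p^{\binom s2}\sum_{j=1}^sw_j\,(H_{j-1}-H_j).
\end{equation}
We have $w_j/w_{j-1}>2$ for $2\le j\le s$, and $z>\frac12$. Hence $w_j(z^{j-1}-z^j)\le w_jz^j\le w_sz^s$. Furthermore, $U_j=0$ for $j<m$, while for $m<j\le s$,
\[
\frac{U_j}{U_{j-1}}=\frac j{j-m}\,q^{m+s}\ge2q^{m+s},\qquad\mbox{and }2q^{m+s}\to2e^{-0.675}>1.018.
\]
So for large $m$ the sequence $U_j$ is non-decreasing and $U_s-U_{s-1}\ge U_s/100$. The sum in (\ref{eq:gap}) is thus at most
\[
w_sz^s\Big[\,s-\tfrac1{100}\,t_s\,(z^{-m}-1)\Big].
\]
Cayley's formula for the number of trees gives $P_m\ge m^{m-2}p^{m-1}q^{m^2/2}$, and so
\[
\liminf_{m\to\infty}\,(t_sz^{-m})^{1/m}\ge4\cdot0.225\cdot e^{-0.1125-0.225+0.45}=0.9\,e^{0.1125}>1.007.
\]
Hence $t_s(z^{-m}-1)$ grows exponentially in $m$, and (\ref{eq:gap}) is negative for large $m$. This proves part (c), and with it Theorem \ref{thm:II}.

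\section{Stability of the Expected Position Value}

The Position Value gives a coalition only half of the contribution of each link that leaves it. This factor reappears in its stability threshold.

\begin{theorem}\label{thm:III}\mbox{}
\begin{itemize}
\item[\rm(a)] Let $\rho$ have the uniform odds bound $1/(2n)$. Then for every $v\in\VV$ the Expected Position Value $\Psi^p(v,\rho)$ is in the core.
\item[\rm(b)] For every $c>\frac12$ there is an $\alpha<1$ such that, for all large $n$, there is a $v\in\VV$ for which $\Psi^p(v,\rho_{n,c})$ is not $\alpha$-stable.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem III}

We start from an integral formula of the kind introduced by \citet{Owen1972}. The coefficient in (\ref{eq:pos}) equals $\int_0^1t^{\#h}(1-t)^{\#g-\#h-1}\,dt$. Writing $\E_t$ for expectation under the thinning $\rho_t$, we get
\[
\Psi^p_i(v,\rho)=\frac12\int_0^1\E_t\Bigg[\sum_{\ell\in L_i(g)}\big(v(g)-v(g-\ell)\big)\Bigg]\frac{dt}t.
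\]
Fix $S$. In the network game $g\mapsto v(g|S)$, the Expected Position Value pays nothing to the players outside $S$, so it pays $\omega(S)$ to $S$. Subtracting this game from $v$ leaves $X$. By linearity,
\begin{equation}\label{eq:IJ}
\sum_{i\in S}\Psi^p_i(v,\rho)-\omega(S)=\int_0^1\big(I_t+\tfrac12J_t\big)\frac{dt}t,
\end{equation}
where
\[
I_t=\E_t\Bigg[\sum_{\ell\in g|S}\big(X(g)-X(g-\ell)\big)\Bigg],\qquad
J_t=\E_t\Bigg[\sum_{\ell\in g\text{ leaving }S}\big(v(g)-v(g-\ell)\big)\Bigg].
\]

\subsubsection*{$\Psi^p$ is in the core under the odds bound $1/(2n)$}

We show that $I_t+\frac12J_t\ge0$ for each $t$. By Proposition \ref{prop:closed}(b), $\rho_t$ has the uniform odds bound $\bg=1/(2n)$. We use nothing else about $\rho_t$, so we drop the index $t$. In the notation (\ref{eq:abbr}) we have $a+\mu+b=\frac12$.

For $i\in S$ let $E_i$ be the event that $\{i\}$ is an $S$-cluster, and put
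\[
\Sigma=\sum_{i\in S}\E\big[\one_{E_i}\,D(g,\{i\})\big].
\]

\begin{claim}\label{cl:J}
$J\ge(1-b)\,\Sigma$.
\end{claim}

\noindent
Let $g\in E_i$. If $i$ has no link, then $D(g,\{i\})=0$. Otherwise choose one of her links $\ell=ix$, where necessarily $x\notin S$. Then
\[
D(g,\{i\})=\big[v(g)-v(g-\ell)\big]+D(g-\ell,\{i\}).
\]
Take expectations and sum over $i\in S$. The brackets contribute at most $J$. In the last term $g-\ell\in E_i$ and $\rho(g)\le\bg\,\rho(g-\ell)$, and there are $\#(N\setminus S)$ possible players $x$. So these terms contribute at most $b\Sigma$. Hence $\Sigma\le J+b\Sigma$, which proves Claim \ref{cl:J}.

\begin{claim}\label{cl:I}
$I\ge-\frac12(1-b)\,\Sigma$.
\end{claim}

\noindent
Let $\ell\in g|S$ lie within the $S$-cluster $T_0$ of $g$. If $T_0$ is still an $S$-cluster of $g-\ell$, then (\ref{eq:XD}) gives
\begin{equation}\label{eq:nonbridge}
X(g)-X(g-\ell)=D(g,T_0)-D(g-\ell,T_0).
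\end{equation}
Otherwise $T_0$ splits into two $S$-clusters, which we label so that $\#T_1\le\#T_2$. Three applications of (\ref{eq:XD}) then give
\begin{equation}\label{eq:bridge}
X(g)-X(g-\ell)=D(g,T_0)-D(g-\ell,T_1)-D(g^{-T_1},T_2).
\end{equation}
Substitute these identities into $I$ and collect the terms with a given configuration $(V,h,T)$. Write $A=A(V,h)$. The positive terms have total weight $\#(h|T)\,\rho(A)\ge(\#T-1)\rho(A)$.

Each negative term comes from a pair $(g,\ell)$ with $\ell=ik$, $i\in T$ and $k\in S$. Each such pair yields at most one negative term with this configuration. Fix $i$ and $k$.

Suppose first that $k\in V$. The term cannot be the last one in (\ref{eq:bridge}), for then $k$ would be in $T_1$, which is disjoint from $V$. So $g-\ell\in A$, and these terms have total weight at most $\bg\,\rho(A)$.

Suppose next that $k\notin V$. Write the set of links of $g$ leaving $V$ as $F+\ell$ with $\ell\notin F$, and let $g'\in A$ be the network that remains after their deletion. Then $F$ is empty unless the term is the last one in (\ref{eq:bridge}). In that case all links in $F$ join $T_1$ to $V\setminus S$, where $T_1=K_{S\setminus V}(k,g')$ and $\#T_1\le\#T$. Summing (\ref{eq:odds}) over $g'$ and $F$, these terms have total weight at most
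\[
\bg\ \E\Big[\one_A\exp\big(\lambda\min\{\#K_{S\setminus V}(k,g),\#T\}\big)\Big].
\]

Now let $\#T\ge2$. Since $\mu>0$ we have $\lambda<\frac12$, so we may put $y=1/(1-2\lambda)$. From $2a\le1-2\lambda$ we get $a(y-1)\le\lambda$, and hence $\lambda+a(y-1)\le2\lambda\le\ln y$. Apply Lemma \ref{lem:branch} with $W=S\setminus V$, $\lambda_u=\lambda$ and $y_u=y$. Summing over $i$ and $k$, the negative terms have total weight at most
\[
\#T\,(\mu+ay)\,\rho(A)\le\#T\,(\mu+a+\lambda)\,\rho(A)\le\tfrac12\#T\,\rho(A)\le(\#T-1)\,\rho(A).
\]
So these configurations contribute non-negatively to $I$.

Finally let $\#T=1$. The negative terms have total weight at most $(\mu+ae^\lambda)\rho(A)$, and
\[
\mu+ae^\lambda\le\big(\tfrac12-b\big)e^b\le\frac{1-2b}{2(1-b)}\le\tfrac12(1-b).
\]
By (\ref{eq:local}), these configurations contribute at least $-\frac12(1-b)\Sigma$. This proves Claim \ref{cl:I}.

\medskip
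Claims \ref{cl:J} and \ref{cl:I} give $I+\frac12J\ge0$, so part (a) follows from (\ref{eq:IJ}).

\subsubsection*{$\Psi^p$ is not stable beyond mean degree one half}

Given $c>\frac12$, write $c=c_1+2c_2$ with $c_1>\frac12$ and $c_2>0$. Partition $N$ into sets $S$, $Q$ and $Q'$ whose shares of the population tend to $c_1/c$, $c_2/c$ and $c_2/c$. Fix a player $i\in S$ and an integer $m\ge1$. Call a member of $Q$ a \emph{supplier} if she is linked to $i$ and to at least $m$ members of $Q'$.

Let $d$ be the number of neighbors of $i$ in $S$, and let $d'$ be the number of suppliers. Put $v(g)=1$ if $d+d'\ge1$ and $v(g)=0$ otherwise. Then $v\in\VV$, and $X$ is the indicator of the event that $d=0$ and $d'\ge1$.

In the thinning of $\rho_{n,c}$, links are independent with probability $tc/n$. So $d$ and $d'$ are independent binomial variables. As $n\to\infty$ they converge to Poisson variables with means $c_1t$ and
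\[
\psi(t)=c_2t\cdot\Pr\{\mathrm{Poisson}(c_2t)\ge m\}.
\]
Moreover,
\[
I_t=-\Pr\{d=1\}\Pr\{d'\ge1\},\qquad J_t=\Pr\{d=0\}\Pr\{d'=1\}\le\Pr\{d=0\}\Pr\{d'\ge1\}.
\]
Since $\Pr\{d'\ge1\}\le ct$, dominated convergence applies in (\ref{eq:IJ}) and gives
\begin{equation}\label{eq:limit}
\limsup_{n\to\infty}\Bigg[\sum_{k\in S}\Psi^p_k(v,\rho_{n,c})-\omega(S)\Bigg]\le\int_0^1\big(\tfrac12-c_1t\big)\,G(t)\,dt,
\end{equation}
where $G(t)=e^{-c_1t}\big(1-e^{-\psi(t)}\big)/t$.

Let $M=c_2^{m+1}/m!$. From $e^{-x}x^m/m!\le\Pr\{\mathrm{Poisson}(x)\ge m\}\le x^m/m!$ and $\psi e^{-c_2}\le1-e^{-\psi}\le\psi$ we get
\[
e^{-c}M\,t^m\le G(t)\le M\,t^m .
\]
The integrand in (\ref{eq:limit}) changes sign at $t_0=1/(2c_1)<1$. Its positive part integrates to at most $Mt_0^m$. Its negative part integrates to at least $M\beta/m$, for some $\beta>0$ that does not depend on $m$. So the integral is negative for a sufficiently large fixed $m$.

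Hence there is an $\eta>0$ such that, for all large $n$, coalition $S$ receives less than $\omega(S)-\eta$. As $\omega(S)\le1$, this is at most $(1-\eta)\,\omega(S)$. This proves part (b), and with it Theorem \ref{thm:III}.

\section{Concluding remarks}

On a fixed network, stability for all superadditive games requires the absence of cycles and, in general, a departure from the Myerson Value. We have shown that neither is needed when the network is still to be drawn and the conditional odds of its links are small. For monotone, component additive games on large Erd\H{o}s--R\'enyi networks, the Expected Position Value is in the core below mean degree $1/2$. The Expected Myerson Value is stable up to an exponentially small error below mean degree $1$. Neither threshold can be raised.

Two questions remain open. First, we have not determined the best constant in Theorem \ref{thm:I}. By Theorem \ref{thm:II}(c) it lies between $1/2$ and $0.9$. Second, Theorem \ref{thm:II}(c) concerns the Expected Myerson Value only. We do not know whether the core of $(v,\rho_{n,c})$ is non-empty for all $v\in\VV$ whenever $c<1$ and $n$ is large.

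\end{document}
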